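\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\title[Mixing or cycling of TB-HIV/AIDS treatments]{Mixing or cycling of treatments in a TB-HIV/AIDS coinfection model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary: 49K15, 92D30; Secondary: 49K30, 49K40.}
\keywords{Tuberculosis, human immunodeficiency virus, coinfection, optimal control, bang-bang control, singular arc of order two.}

\begin{document}

\begin{abstract}
In the TB-HIV/AIDS model of Silva and Torres, a coinfected patient can be treated for both infections or for tuberculosis alone. We ask whether an optimal policy ever uses the two regimens at the same time, when the cost is linear in the treated fractions. Suppose that both infections are present and that antiretroviral therapy lowers infectiousness. If the combined regimen costs more, by any amount, the answer is no. With equal costs it can be yes: for the objective that counts all AIDS cases, there is an open set of data, far from the published values, for which every global minimizer mixes the regimens along a nondegenerate singular arc of order two. The main result describes the transition. Minimizers that approach such an arc, as the cost gap $\Delta$ decreases to zero, alternate between the two regimens. Their period is asymptotic to an explicit multiple of $\sqrt{\Delta}$, which gives the number of switchings with its sharp constant.
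\end{abstract}

\maketitle

\section{Introduction}

Tuberculosis (TB) and the human immunodeficiency virus (HIV) often affect the same patients. A programme that treats a coinfected person for TB must also decide whether to start antiretroviral therapy (ART), which adds to the cost but reduces the transmission of HIV.

Silva and Torres \cite{ST} proposed a model in which this decision is the control. A fraction $u_1$ of the coinfected individuals receives both treatments, and a fraction $u_2$ receives TB treatment only. For a quadratic cost with equal weights, they compute an extremal that divides the patients almost evenly between the two regimens for about forty years. They make no optimality claim, and they leave linear costs for later study. A quadratic cost, however, rewards an even division by itself. It is therefore natural to ask whether the epidemic ever calls for \emph{mixing} the regimens, and what an optimal policy does when mixing is desirable but one regimen is slightly more expensive.

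Linear costs have been studied for several epidemic models (see, e.g., \cite{Freddi,LS11}). For a TB model, Silva, Maurer and Torres \cite{SMT} found bang-bang controls with few switchings and checked second order conditions numerically. The alternative between mixing and cycling is familiar from the use of antibiotics \cite{BP,BLL}. Singular arcs of order two are known mainly for the chattering at their ends \cite{ZB}, which also occurs in cancer models \cite{LS09}. Caponigro, Ghezzi, Piccoli and Tr\'elat \cite{CGPT} add a small total variation penalty that removes chattering, and they estimate the change in the optimal value. The perturbation met here has the opposite effect, since it creates switchings along the whole arc. We know of no earlier description of the minimizers in this situation.

Let $\Delta=W_1-W_2$ be the difference between the weights of $u_1$ and $u_2$ in a linear cost. Under the mild conditions \eqref{eq:A} below, which the data of \cite{ST} satisfy, we prove three results about global minimizers.
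\begin{enumerate}
\item If $\Delta>0$, the combined regimen is given at the maximal level or not at all (Theorem~\ref{thm:bang}).
\item Suppose that, as $\Delta\downarrow0$, minimizers converge weakly to a control that mixes the regimens in proportions $\theta:(1-\theta)$ along a nondegenerate arc. Then they cycle between the regimens there, with local period asymptotic to
\[
\sqrt{\frac{30\,\gamma\,\Delta}{K\,\bigl(1+2\theta(1-\theta)\bigr)}},
\qquad
\gamma=2\rho_2\,\delta\beta_2(1-\eta_C)\frac{I_T}{N}.
\]
Here $K$ is the Kelley coefficient of the arc, and $\gamma$ is written in the notation of Section~\ref{sec:model}. For $\Delta\uparrow 0$ the mixing persists (Theorem~\ref{thm:main}).
\item For the objective that counts all AIDS cases, there is an open set of data for which every minimizer with $\Delta=0$ has such an arc (Theorem~\ref{thm:exist}). These data are far from those simulated in \cite{ST}.
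\end{enumerate}

Several ideas are borrowed. The first result is a generalized Legendre--Clebsch argument \cite{KKM}, carried out on measurable sets with Goh's transformation \cite{Goh}. For the second, we obtain bounds by rescaling and a Liouville theorem, as in \cite{PQS}; the vanishing in finite time for related fourth order equations is classical \cite{BerP,BM}. The selection of a period by a limiting variational problem has precedents in the theory of microstructure \cite{AM,LM,Muller}. The third result uses the passage from dissipativity to a turnpike property \cite{FKJB}.

Section~\ref{sec:model} recalls the model. The three results are proved in Sections~\ref{sec:bang}, \ref{sec:gap} and~\ref{sec:sub}, respectively, and Section~\ref{sec:final} discusses their scope.

\section{Model formulation and basic properties}
\label{sec:model}

The HIV-negative population consists of susceptible ($S$), TB-latent ($L_T$), TB-active ($I_T$) and TB-recovered ($R$) individuals. The HIV-positive classes are untreated infection ($I_H$), infection under ART ($C_H$), AIDS ($A$), infection with latent, active or cured TB ($L_{TH}$, $I_{TH}$, $R_H$), and AIDS with active TB ($A_T$). With $N$ the total population, put
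\begin{align*}
\lambda_T&=\beta_1(I_T+I_{TH}+A_T)/N,\\
\lambda_H&=\beta_2\bigl[I_H+I_{TH}+L_{TH}+R_H+\eta_CC_H+\eta_A(A+A_T)\bigr]/N.
\end{align*}
The control system of \cite{ST} is
\begin{equation}
\label{eq:model}
\begin{cases}
\dot S=\Lambda-(\lambda_T+\lambda_H+\mu)S,\\
\dot L_T=\lambda_T(S+\beta_1'R)-(k_1+\tau_1+\mu)L_T,\\
\dot I_T=k_1L_T-(\tau_2+d_T+\mu+\delta\lambda_H)I_T,\\
\dot R=\tau_1L_T+\tau_2I_T-(\beta_1'\lambda_T+\lambda_H+\mu)R,\\
\dot I_H=\lambda_H(S+R)-(\rho_1+\phi+\psi\lambda_T+\mu)I_H+\alpha_1A+\omega_1C_H,\\
\dot A=\rho_1I_H+\omega_2R_H-(\alpha_1+\mu+d_A)A,\\
\dot C_H=\phi I_H+u_1\rho_2I_{TH}+r\tau_3L_{TH}-(\omega_1+\mu)C_H,\\
\dot L_{TH}=\beta_2'\lambda_TR_H-(k_2+\tau_3+\mu)L_{TH},\\
\dot I_{TH}=\delta\lambda_HI_T+\psi\lambda_TI_H+\alpha_2A_T+k_2L_{TH}-(\rho_2+\mu+d_T)I_{TH},\\
\dot R_H=u_2\rho_2I_{TH}+(1-r)\tau_3L_{TH}-(\beta_2'\lambda_T+\omega_2+\mu)R_H,\\
\dot A_T=(1-u_1-u_2)\rho_2I_{TH}-(\alpha_2+\mu+d_{TA})A_T.
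\end{cases}
\end{equation}
Admissible controls are measurable, with $u_1,u_2\ge0$ and $u_1+u_2\le m:=0.95$. The initial state and the horizon $T$ are fixed, the final state is free, and we minimize
\begin{equation}
\label{eq:cost}
J(u)=\int_0^T\bigl[A_T+\chi A+W_1u_1+W_2u_2\bigr]dt,\qquad W_1,W_2\ge0.
\end{equation}
The choices $\chi=0$ and $\chi=1$ give the linear versions of the functionals $J$ and $J_1$ of \cite{ST}. \emph{Optimal} always means globally optimal.

By \emph{data} we mean the parameters, the weights and the initial state. They are nonnegative, with $r\le1$ and $\Lambda,\mu,N(0)>0$. The parameters $\psi$ and $\beta_2'$ enter only through $b_1=\psi\beta_1$ and $b_2=\beta_2'\beta_1$. We use $b_1,b_2$ in their place, so that the limit $\beta_1=0$, $b_1,b_2>0$ is allowed. Where indicated, we assume that
\begin{equation}
\label{eq:A}
\delta,\beta_2,\rho_2>0,\qquad \eta_C<1\le\eta_A,\qquad I_T(0),I_{TH}(0)>0.
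\end{equation}
In that case $I_T$ and $I_{TH}$ remain positive.

\subsection{Existence and first order conditions}

Write $Y=I_{TH}$, and let $x\in\R^{11}$ be the state. System \eqref{eq:model} has the form
\[
\dot x=f(x)+\rho_2Y(u_1h_1+u_2h_2),\qquad h_1=e_{C_H}-e_{A_T},\quad h_2=e_{R_H}-e_{A_T},
\]
where the $e$'s are coordinate vectors. Solutions stay nonnegative, and $N$ stays between positive constants. Let $H$ be the integrand of \eqref{eq:cost} plus $\lambda\cdot\dot x$. To every control, optimal or not, we attach the solution of $\dot\lambda=-\partial_xH$, $\lambda(T)=0$, and the functions
\[
\sigma_i=W_i+\rho_2Y\,\lambda\cdot h_i,\qquad \sigma=\sigma_1-\sigma_2 .
\]
The derivative of $J$ in the direction $(w_1,w_2)$ is $\int(\sigma_1w_1+\sigma_2w_2)\,dt$. An optimal control minimizes $\sigma_1u_1+\sigma_2u_2$ over the control triangle almost everywhere \cite{Cesari}. In particular, where $\sigma_2<0$ it satisfies
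\begin{equation}
\label{eq:pmp}
u_1+u_2=m,\qquad \sigma u_1=m\min(\sigma,0).
\end{equation}

The state equation, the adjoint equation and the cost are affine in $u$. If the data converge and the controls converge weakly-$*$ in $L^\infty$, the Arzel\`a--Ascoli theorem therefore shows that $(x,\lambda)$ converges uniformly and that $J$ converges. Since the set of controls is weakly-$*$ compact, we obtain the following standard fact.

\begin{lemma}
\label{lem:compact}
Optimal controls exist. Fix $T$, let the data $D_n$ converge to $D$, and let $u^n$ be optimal for $D_n$. Then a subsequence converges weakly-$*$ to an optimal control for $D$, with uniform convergence of the states and adjoints.
\end{lemma}

\subsection{Two directions in which the model is affine}

Put $h=h_1-h_2=e_{C_H}-e_{R_H}$. The nonlinear terms of $f$ are products of $\lambda_T$ with $S,R,I_H,R_H$, and of $\lambda_H$ with $S,R,I_T$. A translation along $h_1$ changes neither these compartments nor $N$. A translation along $h$ changes none of $N,\lambda_T,S,R,I_T$. Hence
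\begin{equation}
\label{eq:affine}
\partial_h^2f=\partial_{h_1}^2f=0 .
\end{equation}
The $Y$-component of $f$ satisfies
\begin{equation}
\label{eq:kappa}
\partial_hf_Y=-\delta\beta_2(1-\eta_C)\frac{I_T}{N},\qquad
\partial_{h_1}f_Y=-\delta\beta_2(\eta_A-\eta_C)\frac{I_T}{N}-b_1\frac{I_H}{N}-\alpha_2 .
\end{equation}
Both derivatives are negative under \eqref{eq:A}.

\section{Analysis of a positive cost gap}
\label{sec:bang}

We first show that mixing is impossible when the combined regimen is the more expensive one. No regularity of the control is assumed.

\begin{theorem}
\label{thm:bang}
Assume \eqref{eq:A} and $W_1>W_2$. Every optimal control satisfies $u_1\in\{0,m\}$ almost everywhere. In particular, $u_1u_2=0$ almost everywhere.
\end{theorem}

\begin{proof}
If $0<u_1<m$, then $u_2>0$ or $u_1+u_2<m$. So, if the claim fails, there are a direction $(d_1,d_2)\in\{(1,-1),(1,0)\}$, a number $\eta>0$ and a set $E$ of positive measure on which $u\pm\eta(d_1,d_2)$ are admissible values. Put
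\[
k=d_1h_1+d_2h_2\in\{h,h_1\},\qquad \kappa(t)=\partial_kf_Y<0,\qquad c(t)=\frac{\lambda\cdot k}{Y}.
\]
The function $c$ is Lipschitz. The first order condition gives
\[
\rho_2Y^2c=-(d_1W_1+d_2W_2)<0\quad\text{a.e. on }E.
\]
Hence there are $c_*>0$ and arbitrarily short intervals $I$ such that $|E\cap I|>0$ and $c\kappa\ge c_*$ on $I$.

Choose a bounded $w\ne0$, supported in $E\cap I$, with $\int Yw=0$. The function $y(t)=\int_0^t\rho_2Yw$ is nonzero and supported in $I$. The second derivative of $J$ in the direction $w(d_1,d_2)$ is
\[
J''=\int_0^T\bigl[\lambda\cdot D^2f(\xi,\xi)+2c\,\xi_Y\dot y\bigr]dt,
\]
where $\dot\xi=\mathcal A\xi+\dot yk$, $\xi(0)=0$, and $\mathcal A(t)$ is the Jacobian matrix of \eqref{eq:model}. Write $\xi=yk+\zeta$. Since $k_Y=0$, we have $\dot\zeta=\mathcal A\zeta+y\,\partial_kf$. Thus
\[
\zeta=O(\|y\|_{L^1}),\qquad \xi_Y=\zeta_Y,\qquad \dot\zeta_Y=\kappa y+O(\|y\|_{L^1}),
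\]
with constants independent of $I$ and $w$. By \eqref{eq:affine}, the first term of $J''$ is $O(\|y\|_{L^1}^2)$. Integrating the second by parts gives
\[
J''=-2\int c\kappa y^2\,dt+O(\|y\|_{L^1}^2)\le(-2c_*+C|I|)\|y\|_{L^2}^2 .
\]
This is negative for short $I$, which contradicts optimality.
\end{proof}

\section{Analysis of a small cost gap}
\label{sec:gap}

\subsection{Mixing arcs and the main theorem}

Consider an interval on which $u=(v,m-v)$. There
\[
H=H_0+v\sigma,\qquad \sigma=\Delta+Q_0,\qquad Q_0=\rho_2Y\,\lambda\cdot h,
\]
where $H_0$ is the value of $H$ at $u=(0,m)$. We use the bracket $\{a,b\}=\partial_\lambda a\cdot\partial_xb-\partial_xa\cdot\partial_\lambda b$, so that $\dot b=\{H_0,b\}+v\{Q_0,b\}$ for any function $b(x,\lambda)$. Define
\[
Q_{i+1}=\{H_0,Q_i\},\qquad K=\{Q_0,Q_3\},\qquad \gamma=-2\rho_2\,\partial_hf_Y,\qquad \gamma_1=\{H_0,\gamma\},
\]
and put $\theta=-Q_4/(mK)$ where $K\neq0$. We have $Q_1=\rho_2(f_Y\,\lambda\cdot h-Y\lambda\cdot\partial_hf)$, so \eqref{eq:affine} gives
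\begin{equation}
\label{eq:bracket}
\{Q_0,Q_1\}=-\gamma Q_0 .
\end{equation}
By the Jacobi identity, $\{Q_0,Q_2\}=\{H_0,\{Q_0,Q_1\}\}=-\gamma_1Q_0-\gamma Q_1$. Therefore, for any $v$,
\begin{equation}
\label{eq:normal}
\begin{cases}
\dot\sigma=Q_1,\\
\dot Q_1=Q_2+\gamma(\Delta-\sigma)v,\\
\dot Q_2=Q_3+\bigl[\gamma_1(\Delta-\sigma)-\gamma Q_1\bigr]v,\\
\dot Q_3=Q_4+Kv=K(v-m\theta).
\end{cases}
\end{equation}

\begin{definition}
Let $\Delta=0$. A \emph{regular mixing arc} of an optimal control is a nonempty open interval on which $\sigma=0$, $\sigma_2<0$, $K>0$ and $0<\theta<1$.
\end{definition}

On such an arc, \eqref{eq:normal} gives $Q_1=Q_2=Q_3=0$ and $u=(m\theta,m(1-\theta))$. It is a singular arc of order two, and $K>0$ is the strict Kelley condition \cite{KKM}.

\begin{theorem}
\label{thm:main}
Fix $T$ and $\chi$. Let the data $D_n$, with cost gaps $\Delta_n$, converge to data $D$ with $\Delta=0$. Let optimal controls $u^n$ for $D_n$ converge weakly-$*$ to $u$, and let $[t_1,t_2]$, $t_1<t_2$, lie in a regular mixing arc of $u$. Evaluate $K,\gamma,\theta$ along that arc. For large $n$ we have $u^n_1+u^n_2=m$ on $[t_1,t_2]$, and the following holds.
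\begin{itemize}
\item[(a)] If all $\Delta_n=0$, then $(t_1,t_2)$ is a regular mixing arc of $u^n$.
\item[(b)] If all $\Delta_n<0$ and $D$ satisfies \eqref{eq:A}, then $u^n_1\to m\theta$ in $L^\infty(t_1,t_2)$.
\item[(c)] If all $\Delta_n>0$ and $D$ satisfies \eqref{eq:A}, then $u^n$ alternates between $(m,0)$ and $(0,m)$ on $[t_1,t_2]$, with a finite number $\mathcal N_n$ of switchings. Put
\begin{equation}
\label{eq:P}
P=\sqrt{\frac{30\,\gamma}{K\bigl(1+2\theta(1-\theta)\bigr)}} .
\end{equation}
A phase $u^n=(m,0)$ that begins at $t\in[t_1,t_2]$ lasts $(\theta(t)P(t)+o(1))\sqrt{\Delta_n}$, uniformly in $t$. The same holds for the phases $(0,m)$, with $1-\theta$ in place of $\theta$. Moreover,
\begin{equation}
\label{eq:count}
\lim_{n\to\infty}\sqrt{\Delta_n}\;\mathcal N_n=\int_{t_1}^{t_2}\frac{2\,dt}{P(t)} .
\end{equation}
\end{itemize}
\end{theorem}

The rest of this section contains the proof. By uniform convergence of $(x,\lambda)$, we have $\sigma_2<0$ near $[t_1,t_2]$ for large $n$. We are thus in the following situation, where the index $n$ is mostly omitted.
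\begin{itemize}
\item[(H)] On a fixed open interval, a sequence of solutions of \eqref{eq:normal} satisfies $0\le v\le m$ and $\sigma v=m\min(\sigma,0)$. The quantities $\Delta,\sigma,Q_1,Q_2,Q_3$ tend to $0$ uniformly. The coefficients $\gamma,\gamma_1,K,\theta$ converge uniformly to continuous functions with $\gamma\ge0$, $K>0$ and $0<\theta<1$.
\end{itemize}

\subsection{Rescaling and a priori bounds}

In this subsection the two lemmas use only (H). Put
\[
M_n=|\sigma|^{1/4}+|Q_1|^{1/3}+|Q_2|^{1/2}+|Q_3| .
\]
Let $t_n$ converge to an interior point $t_*$, and let $\eps_n\downarrow0$ with $\Delta_n/\eps_n^2\to\nu$. Define
\[
(p^n,p^n_1,p^n_2,p^n_3,U_n)(s)=\Bigl(\frac{\sigma}{\eps_n^4},\frac{Q_1}{\eps_n^3},\frac{Q_2}{\eps_n^2},\frac{Q_3}{\eps_n},v\Bigr)(t_n+\eps_ns).
\]
Suppose that $M_n(t_n+\eps_ns)\le(C+o(1))\eps_n$ locally uniformly in $s$. By \eqref{eq:normal}, the first four components converge locally uniformly along a subsequence, and $U_n$ converges weakly-$*$. The limits are bounded on $\R$ and satisfy
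\[
p'=p_1,\qquad p_1'=p_2+\nu\gamma U,\qquad p_2'=p_3,\qquad p_3'=K(U-m\theta),
\]
with coefficients frozen at $t_*$. For $z=(p_2+\nu\gamma m\theta)/K$ we get
\begin{equation}
\label{eq:limit}
z''=U-m\theta,\qquad p''=Kz+\nu\gamma z'',\qquad pU=m\min(p,0),
\end{equation}
with $0\le U\le m$ and $z,z',p,p'$ bounded. We call $(z,p,U)$ a \emph{rescaled limit}.

\begin{lemma}
\label{lem:liouville}
If $\nu\le0$, every rescaled limit has $z=p=0$.
\end{lemma}

\begin{proof}
The last relation in \eqref{eq:limit} gives $pz''\le0$. The bounded function $\Psi=pz'-p'z+\nu\gamma zz'$ therefore satisfies
\[
\Psi'=pz''-Kz^2+\nu\gamma z'^2\le-Kz^2 .
\]
Hence $z\in L^2(\R)$. As $z'$ and $z''$ are bounded, $z$ and $z'$ tend to $0$ at $\pm\infty$, and so does $\Psi$. Integration over $\R$ gives $z=0$. Then $U=m\theta\in(0,m)$, which forces $p=0$.
\end{proof}

\begin{lemma}
\label{lem:bound}
Under {\rm(H)}, for each compact subinterval there is a constant $C$ such that $M_n\le C|\Delta_n|^{1/2}$ on it for all large $n$.
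\end{lemma}

\begin{proof}
Otherwise, along a subsequence, there are points $t_n'$ of the subinterval with $M_n(t_n')>0$ and $\Delta_n/M_n(t_n')^2\to0$. Put $\eta_n=(\sup M_n)^{1/2}\to0$. Let $t_n$ maximize $M_n(t)-\eta_n|t-t_n'|$ on a slightly larger compact interval, and put $\eps_n=M_n(t_n)$. Then
\[
\eps_n\ge M_n(t'_n),\qquad |t_n-t_n'|\le\eta_n,\qquad M_n(t_n+\eps_ns)\le\eps_n(1+\eta_n|s|).
\]
We obtain a rescaled limit with $\nu=0$ and $(p,p_1,p_2,p_3)(0)\ne0$. This contradicts Lemma~\ref{lem:liouville}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
If $\Delta_n=0$, Lemma~\ref{lem:bound} gives $\sigma=0$ on $[t_1,t_2]$. The strict inequalities in the definition of a regular mixing arc persist, so (a) follows.

For (b), take $\eps_n=|\Delta_n|^{1/2}$, so that $\nu=-1$. The two lemmas apply to every convergent sequence $t_n$. Hence $\sigma=o(\Delta_n^2)$ and $Q_2+\gamma\Delta_nm\theta=o(|\Delta_n|)$, uniformly on a neighbourhood of $[t_1,t_2]$. There
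\begin{equation}
\label{eq:sigmadd}
\ddot\sigma=\gamma\Delta_n(v-m\theta)+o(|\Delta_n|).
\end{equation}
Since $\gamma>0$, it follows that $\ddot\sigma\operatorname{sign}\sigma\ge c|\Delta_n|$ wherever $\sigma\ne0$, with $c>0$. Suppose that $\sigma(t)\neq0$ for some $t\in[t_1,t_2]$. Moving a distance $\eps_n$ from $t$, in a direction in which the derivative of $|\sigma|$ at $t$ is nonnegative, we find $|\sigma|\ge c\Delta_n^2/2$. This is impossible for large $n$. Thus $\sigma=0$ on $[t_1,t_2]$, and \eqref{eq:sigmadd} gives (b).
\end{proof}

\subsection{The limiting variational problem}

Here $K,\gamma>0$ and $\theta\in(0,1)$ are constants. A function $z\in W^{2,\infty}_{\rm loc}$ is \emph{admissible} if $U=z''+m\theta$ takes values in $[0,m]$. An admissible function on $\R$ is \emph{minimal} if, on every compact interval, it minimizes
\[
\mathcal E(z)=\int(Kz^2-\gamma z'^2)\,ds
\]
among admissible functions with the same values of $z$ and $z'$ at both ends.

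\begin{remark}
\label{rem:moments}
On a fixed interval, the values of $(z,z')$ at the right end are determined by those at the left end and by the moments $(\int U,\int sU)$. The moments of all $U$ with values in $[0,m]$ form a convex set. At a boundary point of this set, $U$ maximizes $\int(c+c's)U$ for some $(c,c')\neq0$, so $U$ is bang-bang with at most one switching. At an interior point, any change of the moments of small size $\eta$ is realized by an admissible change of $U$ of size $O(\eta)$ in $L^\infty$. To see this, take a convex combination of $U$ with a control whose moments lie at a fixed distance in the required direction.
\end{remark}

Let $z_\ell$ be the $\ell$-periodic function of mean zero with $U=m$ for $|s|<\theta\ell/2$ and $U=0$ on the rest of the period. It is even, piecewise quadratic, and increasing on $[0,\ell/2]$. With $a=m\theta(1-\theta)$, integration gives
\begin{equation}
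\label{eq:zl}
z_\ell(0)=-\frac{a(2-\theta)\ell^2}{24},\qquad z_\ell(\ell/2)-z_\ell(0)=\frac{a\ell^2}{8},\qquad \max|z_\ell'|=\frac{a\ell}2 .
\end{equation}
The mean values of $z_\ell'^2$ and $z_\ell^2$ are $a^2\ell^2/12$ and $a^2(1+2\theta(1-\theta))\ell^4/720$. With $P$ as in \eqref{eq:P}, put
\[
c_0=\frac{Ka^2(1+2\theta(1-\theta))}{720},\qquad e=c_0P^4,\qquad G=Kz^2-\gamma z'^2+e .
\]
The mean value of $G$ along $z_\ell$ is then $c_0(\ell^2-P^2)^2$.

\begin{lemma}
\label{lem:rigid}
A minimal function with $z$ and $z'$ bounded is a translate in $s$ of $z_P$.
\end{lemma}

\begin{proof}
\emph{Step 1: half-waves.} A half-wave is a bounded component $I$ of $\{z'\ne0\}$. Suppose that $z$ increases on $I$ from $z_-$ to $z_+$; the decreasing case follows by reversing $s$. The bounds on $z''$ give
\begin{equation}
\label{eq:speed}
z'^2\le\min\bigl\{2m(1-\theta)(z-z_-),\;2m\theta(z_+-z)\bigr\}.
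\end{equation}
Equality describes the increasing half of $z_\ell+c$, where $\ell$ and $c$ are determined by $z_\pm$. In the formula
\[
\int_IG\,ds=\int_{z_-}^{z_+}\Bigl(\frac{Kz^2+e}{z'}-\gamma z'\Bigr)dz,
\]
the integrand is strictly decreasing in $z'$. Since $z_\ell$ has mean zero on $[0,\ell/2]$, we obtain
\begin{equation}
\label{eq:half}
\int_IG\,ds\ge\frac\ell2\bigl[Kc^2+c_0(\ell^2-P^2)^2\bigr]\ge0 .
\end{equation}
The integral vanishes only if $z|_I$ is a monotone half-period of $z_P$.

\emph{Step 2: the total is finite.} The bounds on $z''$ have opposite signs. Hence points of a bounded set in the $(z,z')$-plane can be joined in a fixed time by uniformly bounded admissible functions. Comparing $z$ with a function that equals $z_P$ except near $\pm L$, we find $\int_{-L}^LG\le C$ for all large $L$.

The interval $[-L,L]$ consists of half-waves, points where $z'=0$, and at most two monotone end pieces. Where $z'=0$ we have $G\ge e$. A monotone piece contributes at least $-2\gamma\|z\|_\infty\|z'\|_\infty$. If $z'$ had no zero on a half-line, then $z$ would converge there, $z'$ would tend to $0$, and $G\ge e/2$ eventually. This contradicts the upper bound. So all components of $\{z'\ne0\}$ are half-waves, the sum of their integrals \eqref{eq:half} is finite, and $\{z'=0\}$ has finite measure.

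\emph{Step 3: the total is zero.} By \eqref{eq:zl} and \eqref{eq:speed}, there is $\ell_0>0$ such that $G\ge e/2$ on every half-wave with $\ell\le\ell_0$. These half-waves have finite total length. Hence there are half-waves with $\ell>\ell_0$ arbitrarily far in both directions. Their integrals tend to $0$, so $\ell\to P$ and $c\to0$ along them. We can thus choose $s_n^\pm\to\pm\infty$ with
\[
z'(s_n^\pm)=0,\qquad z(s_n^\pm)\to z_P(0).
\]

Write $s_n^+-s_n^--4P=i_n\ell_n$, with integers $i_n\to\infty$ and $\ell_n=P+O(1/i_n)$. On $[s_n^-+2P,s_n^+-2P]$, take as competitor $i_n$ periods of $z_{\ell_n}$. Its integral of $G$ is $O(1/i_n)$. On each of the two remaining intervals, the required end values converge to those of $z_P$ on $[0,2P]$. There $z_P$ has four switchings. By Remark~\ref{rem:moments}, the end values are attained by admissible functions that converge to $z_P$ in $C^1$, and their integrals of $G$ tend to $0$.

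Minimality now gives $\limsup\int_{s_n^-}^{s_n^+}G\le0$ for $z$. Consequently $\{z'=0\}$ is a null set and every half-wave is a half-period of $z_P$. These half-waves have length $P/2$ and fill the line, which proves the lemma.
\end{proof}

\subsection{Proof of the cycling law}

We prove Theorem~\ref{thm:main}(c). Put $\eps=\eps_n=\sqrt{\Delta_n}$, and let $t_n\to t_*\in[t_1,t_2]$. By Lemma~\ref{lem:bound}, a subsequence has a rescaled limit $(z,p,U)$ with $\nu=1$.

\subsubsection{The limit is minimal}

It suffices to consider intervals $[-L,L]$ with $L$ large. Since $z'$ is bounded, $U$ cannot be bang-bang with at most one switching on such an interval. Its moments are therefore interior.

Let $z+\zeta$ be an admissible competitor, with $\zeta=\zeta'=0$ at $\pm L$. The control $U+\zeta''$ has the same moments as $U$, and the moments of $U_n$ converge to them. By Remark~\ref{rem:moments}, there are $\zeta_n\to\zeta$ in $C^1$ such that
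\[
0\le U_n+\zeta_n''\le m,\qquad \zeta_n=\zeta_n'=0\text{ at }\pm L .
\]
For $0\le\tau\le1$, replace $v$ by $v+\tau\zeta_n''((t-t_n)/\eps)$ on the window $|t-t_n|\le L\eps$, keeping $u_1+u_2=m$. A superscript $\tau$ marks the quantities attached to this admissible control. All estimates below are uniform in $\tau$.

We first show that
\begin{equation}
\label{eq:eps3}
(x^\tau,\lambda^\tau)-(x^0,\lambda^0)=O(\eps^3)\quad\text{at the left end of the window.}
\end{equation}
Expand the flow of a smooth system $\dot X=V_0(X)+vV_1(X)$ across the window in iterated integrals. Up to $O(\eps^3)$, it depends on $v$ only through $\int v$, $\int tv$ and $\iint_{t'<t}v(t')v(t)=\frac12(\int v)^2$. These numbers do not depend on $\tau$. For the state equation this gives $x^\tau-x^0=O(\eps^3)$ at the right end, and hence up to time $T$. Then $\lambda^\tau-\lambda^0=O(\eps^3)$ at the right end as well. The same expansion, applied backwards to $X=(x,\lambda)$, gives \eqref{eq:eps3}.

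Next we integrate \eqref{eq:normal} across the window, starting from \eqref{eq:eps3} and the bounds of Lemma~\ref{lem:bound}. The last equation gives $Q_3^\tau=O(\eps)$. Gronwall's inequality then gives $\sigma^\tau,Q_1^\tau,Q_2^\tau=O(\eps^2)$, and the first two equations improve this to $\sigma^\tau,Q_1^\tau=O(\eps^3)$. On the window, $K,\gamma,\theta$ converge uniformly to their values at $t_*$. So, at $t=t_n+\eps s$,
\[
\frac{Q_3^\tau-Q_3^0}{\eps}=\tau K\zeta_n'+o(1),\qquad
\frac{Q_2^\tau-Q_2^0}{\eps^2}=\tau K\zeta_n+o(1),
\]
and
\[
\eps^{-2}\ddot\sigma^\tau=p_2^n+\gamma U_n+\tau(K\zeta_n+\gamma\zeta_n'')+o(1).
\]
The derivative of the cost with respect to $\tau$ is $\eps\int\sigma^\tau\zeta_n''\,ds=\eps^3\int\ddot\sigma^\tau\zeta_n\,ds$. Since $u^n$ is optimal and $p_2+\gamma U=Kz+\gamma z''$, we conclude that
\begin{align*}
0\le\lim_{n\to\infty}\frac{J^{\tau=1}-J^{\tau=0}}{\eps^5}
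&=\int_{-L}^L\Bigl[(Kz+\gamma z'')\zeta+\tfrac12(K\zeta^2-\gamma\zeta'^2)\Bigr]ds\\
&=\tfrac12\bigl[\mathcal E(z+\zeta)-\mathcal E(z)\bigr].
\end{align*}
Thus $z$ is minimal. By Lemma~\ref{lem:rigid}, it is a translate of $z_P$.

\subsubsection{Counting the switchings}

Weak convergence of $U_n$ does not exclude very short additional phases, so we compute $p$. By \eqref{eq:limit} and continuity, $p$ vanishes at the switchings of $U$. Centre a phase $U=m$ at $s=0$. Solving $p''=Kz_P+\gamma z_P''$ with the help of \eqref{eq:P} and \eqref{eq:zl} gives
\[
p(s)=\frac{Km(1-\theta)}{480}\Bigl(s^2-\frac{\theta^2P^2}{4}\Bigr)\bigl[(8-4\theta-\theta^2)P^2+20s^2\bigr],\qquad |s|\le\frac{\theta P}2 .
\]
The last factor is positive. On a phase $U=0$, the function $-p$ is given by the same formula with $\theta$ and $1-\theta$ exchanged. Hence $p$ vanishes only at the switchings of $U$, and all its zeros are simple.

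As $p^n\to p$ in $C^1_{\rm loc}$, for large $n$ the function $p^n$ has one simple zero near each zero of $p$, and no others, on any fixed bounded interval. Every sequence $t_n\in[t_1,t_2]$ has a subsequence for which this holds. Arguing by contradiction, we conclude that, for large $n$, all zeros of $\sigma$ in $[t_1,t_2]$ are simple and every point of $[t_1,t_2]$ is within $O(\eps)$ of a zero. In the same way, the phase lengths are as stated, uniformly. By \eqref{eq:pmp}, the zeros are exactly the switchings of $u^n$. Two consecutive phases starting at $t$ last $(P(t)+o(1))\eps$, so a Riemann sum gives \eqref{eq:count}. \qed

\begin{remark}
The structure of the model entered this section only through \eqref{eq:bracket}. The proof applies to any smooth control-affine problem with one bounded input, fixed horizon, free final state and trajectories in a compact set, provided that \eqref{eq:bracket} holds with a smooth $\gamma>0$ and the cost is perturbed by $\Delta\int v$.
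\end{remark}

\section{Existence of optimal mixing}
\label{sec:sub}

It remains to show that global minimizers can have regular mixing arcs. We do this for a sub-model and then return to the full model. Throughout the section, $\chi=1$.

\subsection{A sub-model with TB confined to HIV-positive individuals}

Take $W_1=W_2=0$ and the parameters of Table~\ref{tab}. Here $\rho>0$ is small, and $\omega$ and $F$ will be chosen below.

\begin{table}[!htb]
\centering
\begin{tabular}{ll}
\hline\hline
Parameters & Value\\ \hline
$\beta_1,\ \rho_1,\ \phi,\ \alpha_1,\ \alpha_2,\ \tau_3,\ d_T,\ d_A,\ d_{TA}$ & $0$\\
$\mu,\ k_1,\ k_2,\ \tau_1,\ \tau_2,\ \eta_A,\ \eta_C,\ \delta,\ \beta_1',\ r$ & $1$\\
$\omega_1$ & $2$\\
$\Lambda,\ b_1,\ b_2$ & $4$\\
$\rho_2,\ \omega_2,\ \beta_2$ & $\rho,\ \omega,\ 4/(4-F)$\\
\hline\hline
\end{tabular}
\caption{Parameters of the sub-model.}
\label{tab}
\end{table}

The affine subspace $L_T=I_T=R=0$, $S=4-F$, $N=4$ is invariant. On it, with $B=Y+A_T$,
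\begin{equation}
\label{eq:sub}
\begin{cases}
\dot I_H=F+2C_H-(B+1)I_H,\\
\dot B=BI_H+L_{TH}-B-\rho(u_1+u_2)Y,\\
\dot L_{TH}=BR_H-2L_{TH},\\
\dot C_H=\rho u_1Y-3C_H,\\
\dot R_H=\rho u_2Y-(B+1+\omega)R_H,\\
\dot A=\omega R_H-A,\\
\dot A_T=\rho(1-u_1-u_2)Y-A_T,
\end{cases}
\end{equation}
and the first six variables have sum $F$. We now write $x=(x_1,\dots,x_7)$ for these variables, in this order.

We may compute $\sigma_i$, $Q_i$ and $K$ from \eqref{eq:sub}. Indeed, brackets of vector fields tangent to the invariant subspace are tangent to it and depend only on the restricted fields. Also, the restriction of $\lambda$ to the tangent space is the adjoint of the restricted problem.

For $u=(v,m-v)$, put $\Gamma=\rho[v(\lambda_4-\lambda_5)+m(\lambda_5-\lambda_2)+(1-m)\lambda_7]$. The adjoint system of \eqref{eq:sub} is then
\begin{equation}
\label{eq:adj}
\begin{aligned}
\dot\lambda_1&=(B+1)\lambda_1-B\lambda_2, &\quad \dot\lambda_2&=(\lambda_1-\lambda_2)I_H+\lambda_2+(\lambda_5-\lambda_3)R_H-\Gamma,\\
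\dot\lambda_3&=2\lambda_3-\lambda_2, & \dot\lambda_4&=3\lambda_4-2\lambda_1,\\
\dot\lambda_6&=\lambda_6-1, & \dot\lambda_5&=(B+1+\omega)\lambda_5-B\lambda_3-\omega\lambda_6,\\
\dot\lambda_7&=\lambda_7-1+\Gamma,
\end{aligned}
\end{equation}
and $\sigma=\rho Y(\lambda_4-\lambda_5)$, $\sigma_2=\rho Y(\lambda_5-\lambda_2-\lambda_7)$.

\subsubsection{Existence of a mixing equilibrium}

Let $\bar u=(m/2,m/2)$ and $\bar Y=1/(1+\rho(1-m))$. Define $\bar x$ and $F$ by
\begin{gather*}
\bar B=1,\quad \bar A_T=1-\bar Y,\quad \bar C_H=\frac{\rho m\bar Y}{6},\quad \bar R_H=\frac{\rho m\bar Y}{4+2\omega},\quad \bar L_{TH}=\frac{\bar R_H}2,\\
\bar A=\omega\bar R_H,\qquad \bar I_H=1-\bar L_{TH}+\rho m\bar Y,\qquad F=2\bar I_H-2\bar C_H=2+O(\rho).
\end{gather*}
Then $\bar x$ is an equilibrium of \eqref{eq:sub} for $\bar u$. Adding the first six equations shows that it lies in the invariant subspace. For small $j$, put
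\[
\omega=\frac{j}{3-2j},\qquad \bar\Gamma=j\Bigl(2-\bar I_H-\frac{\bar R_H}3\Bigr),\qquad
\bar\lambda=\Bigl(j,\,2j,\,j,\,\frac{2j}3,\,\frac{2j}3,\,1,\,1-\bar\Gamma\Bigr).
\]
This vector is an equilibrium of \eqref{eq:adj} provided that
\[
\bar\Gamma=\rho\bigl[(1-m)(1-\bar\Gamma)-4mj/3\bigr].
\]
For $\rho=0$ the equation reads $j=0$. By the implicit function theorem, it has a solution $j=(1-m)\rho+O(\rho^2)$, which we fix. For small $\rho>0$ we have $j,\omega>0$. At $(\bar x,\bar\lambda)$ we have $\sigma=0$ and $\sigma_2<0$. Since this point is an equilibrium, \eqref{eq:normal} gives $Q_1=Q_2=Q_3=0$ and $Q_4+Km/2=0$ there.

To find $K$, solve \eqref{eq:sub} and \eqref{eq:adj} from $(\bar x,\bar\lambda)$ with the constant control $v=m/2+w$. Put $c=\rho\bar Yw$ and $y=x-\bar x$. To leading order in $t$, we find successively
\begin{gather*}
y_4=ct,\qquad y_5=-ct,\qquad y_1=ct^2,\qquad y_3=-\frac{ct^2}2,\qquad y_2=\frac{ct^3}6,\\
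\lambda_2-\bar\lambda_2=\frac{jct^2}6,\qquad \lambda_1-\bar\lambda_1=\lambda_3-\bar\lambda_3=-\frac{jct^3}{18},\qquad \lambda_4-\lambda_5=\frac{jct^4}{36}.
\end{gather*}
On the other hand, \eqref{eq:normal} with $\gamma=\gamma_1=0$ gives $\sigma=Kwt^4/24+O(t^5)$. Therefore
\begin{equation}
\label{eq:K}
K(\bar x,\bar\lambda)=\tfrac23\,j\rho^2\bar Y^2>0,\qquad \theta(\bar x,\bar\lambda)=\tfrac12 .
\end{equation}

\subsubsection{Global optimality of mixing}

\begin{lemma}
\label{lem:sub}
Let $\rho>0$ be small enough and $x(0)=\bar x$. For all sufficiently large $T$, every optimal control of the sub-model has a regular mixing arc.
\end{lemma}

\begin{proof}
\emph{Step 1: bounds.} For $\rho=0$, the Jacobian matrix of \eqref{eq:sub} at $\bar x$ is block triangular, with spectrum $\{-1,-2,-3\}$. For any control, the Jacobian at $\bar x+y$ differs from it by $O(\rho+|y|)$, and the vector field at $\bar x$ is $O(\rho)$. A quadratic Lyapunov function then gives $y=O(\rho)$ for all controls and all times. It also gives uniform exponential decay for the linearized system. So the adjoints are bounded independently of $T$.

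\emph{Step 2: dissipativity.} Put
\[
\xi=y_1+y_3,\quad \zeta=y_1+2y_3,\quad q=(\xi,\zeta,y_2,y_6,y_7),\quad d=\rho(m-u_1-u_2)Y\ge0 .
\]
The function $H(\cdot,\bar\lambda,\bar u)$ is quadratic with a critical point at $\bar x$, and $\bar\lambda_4=\bar\lambda_5$. Hence
\begin{equation}
\label{eq:rot}
A+A_T+\frac{d}{dt}(\bar\lambda\cdot x)=\bar A+\bar A_T+\frac j3(3y_1y_2+y_2y_5)+(1+O(\rho))\,d .
\end{equation}
Using $y_1+\dots+y_6=0$, we obtain from \eqref{eq:sub}, up to errors $O(\rho|q|)$,
\begin{gather*}
\dot y_2=\xi+d,\qquad \dot y_3=y_5-2y_3,\qquad \dot\zeta=-2\zeta-2\xi-3y_2-2y_6,\\
\dot y_6-\omega\dot y_3=-y_6,\qquad \dot y_7=-y_7+d .
\end{gather*}
The errors have this form because every nonlinear term in $y$ contains the factor $y_2$. Let
\[
V=-y_2y_3-\tfrac18\bigl(\zeta^2+y_2\zeta+17y_2^2\bigr)-(y_6-\omega y_3)^2-\tfrac12y_7^2 .
\]
Substituting $y_1=2\xi-\zeta$ and $y_3=\zeta-\xi$, we find, up to $O(\rho|q|^2+\rho d)$,
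\begin{align*}
3y_1y_2+y_2y_5+\dot V&=\xi^2-\tfrac58\xi\zeta+\tfrac12\zeta^2+\tfrac38y_2^2+\tfrac12\zeta y_6+\tfrac14y_2y_6+2y_6^2+y_7^2\\
&\ge\tfrac12\xi^2+\tfrac{23}{128}\zeta^2+\tfrac14y_2^2+\tfrac{11}8y_6^2+y_7^2 .
\end{align*}
For small $\rho$, which we now fix, \eqref{eq:rot} yields
\[
A+A_T-\bar A-\bar A_T+\frac{d}{dt}\Bigl(\bar\lambda\cdot x+\frac j3V\Bigr)\ge\frac{j}{24}|q|^2 .
\]
An optimal control costs at most $J(\bar u)=T(\bar A+\bar A_T)$. So it satisfies $\int_0^T|q|^2dt\le C$, with $C$ independent of $T$.

\emph{Step 3: exact mixing.} Suppose that there are horizons $T_n\to\infty$ and optimal controls without regular mixing arcs. By Step 2, there are subintervals of $[0,T_n]$ whose lengths tend to infinity and on which $\int|q|^2\to0$. Translate their midpoints to $0$. Along a subsequence, the states and adjoints converge locally uniformly, and the controls converge weakly-$*$. The limit is a bounded solution on $\R$ with $q=0$.

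The equations for $y_1$ and $y_3$ now give $y_4=y_5=0$, so $x=\bar x$. The equations for $C_H$ and $R_H$ give $u=\bar u$. The adjoint equation then has constant coefficients and no imaginary eigenvalues, so its only bounded solution is $\bar\lambda$. In view of \eqref{eq:K} and $\sigma_2(\bar x,\bar\lambda)<0$, condition (H) holds on $(-1,1)$ with $\Delta_n=0$. By Lemma~\ref{lem:bound}, $\sigma=0$ on $[-\frac12,\frac12]$ for large $n$. The interior of this interval is a regular mixing arc, a contradiction.
\end{proof}

\subsection{The full model}

We call the parameters and the initial state \emph{strictly feasible} if they are all positive and
\[
\eta_C,\ \beta_1',\ r<1,\qquad \eta_A,\ \delta,\ \psi,\ \beta_2'>1,\qquad N(0)<\Lambda/\mu .
\]
These are the restrictions of \cite{ST} in strict form, and they imply \eqref{eq:A}.

\begin{theorem}
\label{thm:exist}
Let $\chi=1$. There are a horizon $T$ and a nonempty open set $\mathcal O$ of strictly feasible parameters, initial states and weights $W>0$ with the following property. For data in $\mathcal O$ and $W_1=W_2=W$, every optimal control of \eqref{eq:model}--\eqref{eq:cost} has a regular mixing arc.
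\end{theorem}

\begin{proof}
Fix $T$ and the data $D$ given by Lemma~\ref{lem:sub}. The property holds for all data with equal weights that are close enough to $D$. Otherwise Lemma~\ref{lem:compact} would give optimal controls without regular mixing arcs that converge to an optimal control for $D$, contrary to Theorem~\ref{thm:main}(a). Finally, $D$ is a limit of strictly feasible data with $W>0$, because $\psi=b_1/\beta_1$ and $\beta_2'=b_2/\beta_1$ exceed $1$ for small $\beta_1>0$.
\end{proof}

\begin{corollary}
Fix $T$ and data in $\mathcal O$ as in Theorem~\ref{thm:exist}, and let $W_1=W+\Delta$, $W_2=W$. There are $c,\Delta_0>0$ such that every optimal control behaves as follows.
\begin{itemize}
\item[(a)] If $-\Delta_0<\Delta\le0$, it uses both regimens simultaneously on some interval.
\item[(b)] If $0<\Delta<\Delta_0$, it satisfies $u_1u_2=0$ almost everywhere and switches between the two regimens at least $c/\sqrt\Delta$ times.
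\end{itemize}
\end{corollary}

\begin{proof}
The case $\Delta=0$ is Theorem~\ref{thm:exist}, and $u_1u_2=0$ is Theorem~\ref{thm:bang}. If one of the other claims failed, there would be optimal controls with $\Delta_n\uparrow0$ and no interval of mixing, or with $\Delta_n\downarrow0$ and $o(\Delta_n^{-1/2})$ switchings between the regimens. A subsequence converges to an optimal control for $\Delta=0$, which has a regular mixing arc. This contradicts Theorem~\ref{thm:main}(b) or (c).
\end{proof}

\section{Final comments and future work}
\label{sec:final}

Theorem~\ref{thm:bang} covers the parameter values of \cite{ST} and both objectives. It does not exclude intermediate values of $u_2$ while $u_1=0$. Theorem~\ref{thm:main} also covers both objectives, but it requires a regular mixing arc. We have constructed such arcs only for $\chi=1$, with $\rho_2$ small and $\psi,\beta_2'$ large. We do not know whether they occur for $\chi=0$ or for calibrated data.

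The coefficient $\gamma$ suggests a reading of the cycles. Withholding ART increases HIV transmission to TB patients and enlarges the class $I_{TH}$. The cost \eqref{eq:cost} charges for the fraction treated, so the next phase of ART serves more patients for the same price. The cycles should thus be seen as a consequence of pricing fractions, and not as clinical advice. It would be useful to compare them with the optimal policies for a cost per patient, or for a cost that charges each change of regimen.

\end{document}
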